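\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Graph Estimation from Standardized Matrix-variate Data\\ with a Fixed Number of Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Matrix graphical models are attractive because $n$ observations of a $p\times q$ matrix act like $nq$ observations when the graph of the rows is estimated. The usual theory assumes a separable covariance, whereas in practice each entry is often standardized by its own sample mean and standard deviation. We determine how much of the effective sample size survives this step. In our model only the correlation is separable, and all $2pq$ means and variances are unknown. We prove that the row graph can still be recovered at the minimax rate $\sqrt{\log p/(nq)}$ from a bounded number of subjects, without an incoherence condition. When $nq$ is at most a small power of $p$, this holds for a completely arbitrary and unknown column correlation. For fixed $n$ and weak edges of strength $\kappa$, we also find the exact threshold for recovery,
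\[
(n-3)\,q\,\kappa^2=(2+\sqrt2)^2\log p ,
\]
in the worst case over column correlations that are known or have smallest eigenvalue at least $p^{-1/4}$. In this sense standardization costs exactly three subjects. With four subjects $O(\kappa^{-2}\log p)$ columns suffice, while with three subjects $p^{o(1)}$ columns never do. The main tool is a bound on the information lost by standardization that holds for every column correlation.

\medskip\noindent
{\bf Keywords:} Gaussian graphical model; separable correlation; incidental parameters; marginal likelihood; support recovery; effective sample size.
\end{abstract}

\section{Introduction}

Many studies record a matrix for each subject, such as genes by tissues or electrodes by time points, and the number of subjects is usually small. In the EEG analysis of Shin, Lim and Park (2025), a network among $p=64$ electrodes is estimated from $n=10$ trials with $q=256$ time points each. Such an analysis rests on the matrix normal model. There the vectorized observation has covariance $V\otimes U$, and the row graph is the support of $U^{-1}$. Every column carries information about $U$, and the effective sample size is said to be $nq$.

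Leng and Tang (2012) and Yin and Li (2012) studied penalized likelihood estimators for this model, and Zhou (2014) obtained rates that apply even to one observation. Shin et al.\ (2025) adapted the neighborhood selection of Meinshausen and B\"uhlmann (2006). They proved exact recovery under an incoherence condition, bounded eigenvalues of $U$ and $V$, and $n\gtrsim\log p$, and they noted that their result excludes fixed $n$ with diverging $q$. Kim and Park (2026) developed a joint version of the regressions. Franks et al.\ (2021) showed that, for the unpenalized likelihood, eigenvalue conditions can be dropped.

All of these results assume that the \emph{covariance} is separable, so that the variance of each entry is a row effect times a column effect. Data seldom behave this way. Shin et al.\ (2025) recommend standardizing each of the $pq$ entries across subjects, and they do so in their numerical work, but their theorem does not cover this step. The natural model for standardized data has a separable \emph{correlation} with free means and variances. It was studied by Ekvall and Gray (2018) and Hafner et al.\ (2020), and Ning and Liu (2013) proposed rank correlations for a semiparametric version.

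For fixed $n$ this is an incidental parameter problem (Neyman and Scott, 1948), and it presents two difficulties. First, every sample correlation is biased, and averaging over columns does not remove the bias. Second, when the columns are strongly dependent, an average over columns is no better than a single column. The usual remedy is to multiply by $V^{-1/2}$. But this requires the scales of the entries, none of which can be estimated consistently, and $V^{-1/2}$ amplifies their errors without bound. It is therefore not clear that any gain from $q$ survives.

We show that almost all of it does. A bounded number of subjects gives the rate $\sqrt{\log p/(nq)}$ however strongly the columns are correlated (Theorem~\ref{thm:rate}). For weak edges, the worst-case effective sample size is exactly $(n-3)q$ (Theorem~\ref{thm:sharp}). To our knowledge, no earlier result allows fixed $n$, free variances and strongly dependent columns together. The proofs use two new ingredients. One is an information inequality for standardized Gaussian data that is uniform in $V$ (Lemma~\ref{lem:info}). The other is that a single row can generate an exact copy of a standardized \emph{pair} of rows with any prescribed correlation. This allows us to calibrate an estimator without estimating $V$ accurately.

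Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

We write $[p]=\{1,\dots,p\}$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the lemmas. They may depend on $M$ in Theorem~\ref{thm:rate}, and on $n,d,\eps$ in Theorem~\ref{thm:sharp}.

\section{Method}

\subsection{Standardized data and graph structure}

We observe $p\times q$ matrices $X^{(1)},\dots,X^{(n)}$ with
\begin{equation}\label{eq:model}
X^{(i)}_{aj}=\mu_{aj}+\sigma_{aj}Z^{(i)}_{aj},\qquad
\mathrm{vec}(Z^{(i)})\overset{\text{i.i.d.}}{\sim}N(0,V\otimes U).
\end{equation}
Here $U$ and $V$ are positive definite correlation matrices, and $\mu_{aj}\in\R$ and $\sigma_{aj}>0$ are arbitrary. Write $U^{-1}=(\omega_{ab})$. Rows $a$ and $b$ are conditionally independent given the other rows exactly when $\omega_{ab}=0$. Our target is $E=\{\{a,b\}:a\ne b,\ \omega_{ab}\neq0\}$.

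To remove the means, replace the subjects by $n-1$ orthonormal contrasts. For each row $a$ this gives an $(n-1)\times q$ matrix
\[
Y_a=W_aV^{1/2}\diag(\sigma_{a1},\dots,\sigma_{aq}).
\]
Corresponding entries of $W_1,\dots,W_p$ form independent $N(0,U)$ vectors. Let $\st(Y)$ be the matrix $Y$ with each column scaled to unit length. The matrices $\st(Y_a)$ are equivalent to the standardized data, and their law does not depend on $\mu$ or $\sigma$.

\subsection{Marginal likelihood for a pair of rows}

An \emph{$m$-pair with correlation $\rho$} is a pair distributed as
\[
(A,B)=\big(\st(WV^{1/2}),\ \st(W'V^{1/2})\big),
\]
where corresponding entries of $W,W'\in\R^{m\times q}$ form independent standard bivariate normal vectors with correlation $\rho$. Let $f_\rho$ be its density. For $w=(r,s)\in\R^q\times\R^q$, define
\begin{gather*}
x(r)=A\diag(r)V^{-1/2},\qquad y(s)=B\diag(s)V^{-1/2},\qquad \psi(w)=\prod_{k=1}^{2q}(w_k)_+^{m-1},\\
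w^\top Q_\rho w=\|x(r)\|_F^2+\|y(s)\|_F^2-2\rho\langle x(r),y(s)\rangle .
\end{gather*}
Use polar coordinates in each column and rescale the radii by $\sqrt{1-\rho^2}$. This shows that $\log f_\rho$ equals, up to a term free of $\rho$,
\begin{equation}\label{eq:lik}
\ell_V(\rho)=\frac{mq}{2}\log(1-\rho^2)+\log\int\psi(w)\,e^{-w^\top Q_\rho w/2}\,dw .
\end{equation}
This is a marginal likelihood in the sense of Kalbfleisch and Sprott (1970). Let $\G$ be the grid of $\lceil\sqrt{mq}\,\rceil+1$ equally spaced points from $-1/4$ to $1/4$, and let $\hat\rho_V(A,B)$ maximize $\ell_V$ over $\G$.

The restriction to $[-1/4,1/4]$ is removed as follows. Take $2m$ contrasts, and split each $Y_a$ into halves $Y_a',Y_a''\in\R^{m\times q}$. The two halves have the same scales. Hence
\begin{equation}\label{eq:split}
\Sp_t(a,b)=\Big(\st(Y_a'),\ \st\big(tY_b'+\sqrt{1-t^2}\,Y_b''\big)\Big)
\quad\text{is an $m$-pair with correlation } tU_{ab}.
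\end{equation}
Taking $t=1/4$ brings every correlation into range. Taking $a=b$ produces a pair with the \emph{known} correlation $t$ and the true column correlation $V$.

\subsection{Estimation of the row correlation}\label{sec:est}

We use three estimators of $U$. Each is defined for $a<b$ and extended to a symmetric matrix with unit diagonal.

\emph{The rank estimator}, of the type proposed by Ning and Liu (2013), is $\hat U_{ab}=\sin(\pi\hat\tau_{ab}/2)$, where
\[
\hat\tau_{ab}=\frac1{q\binom n2}\sum_{j=1}^q\sum_{i<i'}\sign\big(X^{(i)}_{aj}-X^{(i')}_{aj}\big)\sign\big(X^{(i)}_{bj}-X^{(i')}_{bj}\big).
\]

\emph{The likelihood estimator} uses $\hat V=V$ if $V$ is known. Otherwise $\hat V$ is the rank estimator for the transposed data, replaced by $I$ if it is not positive definite. For $n\ge7$, set $m=\lfloor(n-1)/2\rfloor$ and $\hat U_{ab}=4\hat\rho_{\hat V}(\Sp_{1/4}(a,b))$. For $4\le n\le6$, set $m=n-1$ and $\hat U_{ab}=\hat\rho_{\hat V}(\st(Y_a),\st(Y_b))$.

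\emph{The self-calibrated estimator} is meant for arbitrary unknown $V$ and needs $n\ge61$. It uses a version $\tilde\rho$ of $\hat\rho$ computed from finely rounded inputs, defined in Appendix~\ref{app:self}.
\begin{enumerate}
\item Keep $q'\le q$ columns and ten disjoint batches of $2m$ contrasts, where $m\ge3$ and $mq'$ is as large as possible subject to $mq'\le p^{1/100}$. Put $\delta_0=C_0\sqrt{\log p/(mq')}$ for a large absolute constant $C_0$.
\item Draw a uniformly random set $R$ of $T=\lceil p^{0.45}\rceil$ rows. Let $\mathcal T$ consist of $p+1$ equally spaced points from $-1/4$ to $1/4$. Using the first batch, choose a positive definite correlation matrix $\hat V$ with
\begin{equation}\label{eq:calib}
|\tilde\rho_{\hat V}(\Sp_t(a,a))-t|\le\delta_0\qquad\text{for all }a\in R,\ t\in\mathcal T.
\end{equation}
If there is none, take $\hat V=I$.
\item Let $\hat U_{ab}$ be the median of $4\tilde\rho_{\hat V}(\Sp_{1/4}(a,b))$ over the other nine batches.
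\end{enumerate}

\subsection{Neighborhood selection}

Given $\hat U$ and tuning parameters $K,\delta>0$, we solve the nodewise linear program of Cai et al.\ (2011) and threshold the result:
\begin{equation}\label{eq:clime}
\hat\theta^a\in\arg\min\{\|\theta\|_1:\|\hat U\theta-e_a\|_\infty\le K\delta\},\qquad
\widehat{\mathcal N}(a)=\{b\ne a:|\hat\theta^a_b|>2K^2\delta\}.
\end{equation}
The neighborhoods are combined into $\hat E$ by the AND rule or the OR rule.

\begin{remark}\mbox{}
\begin{enumerate}
\item Standardizing and then running the nodewise lasso on the pooled columns is inconsistent for every fixed $n\ge2$, even if $V=I$. As $q\to\infty$, the pooled covariance tends to the matrix with entries $g(U_{ab})$, where $g(\rho)$ is the expected sample correlation. The Hermite expansion of $z/\|z\|$ gives
\[
g(\rho)=c_n\rho+O(\rho^3),\qquad c_n=(\E\chi_{n-1})^2/(n-1)\in(0,1).
\]
Consider the three-node chain $U_{12}=U_{23}=\rho$, $U_{13}=\rho^2$ with $\rho>0$ small. Then $g(\rho^2)-g(\rho)^2=c_n(1-c_n)\rho^2+O(\rho^4)\ne0$, so the inverse of the limit has a nonzero $(1,3)$ entry. If the loss is normalized by $nq$ and the penalty tends to zero, the lasso converges to the limiting least squares coefficients. It therefore selects the false edge $\{1,3\}$ with probability tending to one. This does not contradict the theorem of Shin et al.\ (2025), which concerns unstandardized data.

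\item The integrand in \eqref{eq:lik} is log-concave, so the randomized polynomial-time integration algorithm of Lov\'asz and Vempala (2006) applies. Our bounds tolerate an additive error of one in $\ell_V$. We know no efficient way to solve \eqref{eq:calib}.
\end{enumerate}
\end{remark}

\section{Theoretical results}

Our two assumptions concern the rows only.

\begin{assumption}[Maximum degree]\label{as:deg}
Every node has at most $d\ge1$ neighbors in $E$.
\end{assumption}

\begin{assumption}[Row eigenvalues]\label{as:eig}
$M^{-1}\le\lambda_{\min}(U)\le\lambda_{\max}(U)\le M$.
\end{assumption}

\begin{theorem}[Support recovery]\label{thm:rate}
Suppose that \eqref{eq:model} and Assumptions \ref{as:deg} and \ref{as:eig} hold, and consider one of the following cases.
\begin{enumerate}
\item[(a)] $n\ge61$, and $V$ is arbitrary and unknown. Use the self-calibrated estimator, and put $N=\min(nq,p^{1/100})$.
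\item[(b)] Either $n\ge7$, or $n\ge4$ and $\max_{a\ne b}|U_{ab}|\le1/4$. In addition, either $V$ is known and arbitrary, or $p\,\lambda_{\min}(V)^2\ge q^3$. Use the likelihood estimator, and put $N=nq$.
\item[(c)] $n\ge2$ and $\lambda_{\max}(V)\le M$. Use the rank estimator, and put $N=nq$.
\end{enumerate}
Let $\delta=C\sqrt{\log p/N}$ and $K=M\sqrt{d+1}$. With probability at least $1-Cp^{-1/25}$ in case (a), and $1-C/p$ in cases (b) and (c), we have $\|\hat U-U\|_{\max}\le\delta$ and
\begin{enumerate}
\item[(i)] No false inclusions: $\hat E\subset E$.
\item[(ii)] No false exclusions: $\hat E$ contains every edge with $|\omega_{ab}|>4K^2\delta$.
\end{enumerate}
\end{theorem}

The second theorem identifies the constant. Let $\mathcal W(\kappa)$ be the set of correlation matrices $U$ that satisfy Assumption~\ref{as:deg} and have $\kappa\le|\omega_{ab}|\le2\kappa$ on every edge. Let $\mathcal V$ be the set of correlation matrices with $\lambda_{\min}(V)\ge p^{-1/4}$.

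\begin{theorem}[Exact effective sample size]\label{thm:sharp}
Fix $n$, $d$ and $\eps\in(0,1)$, and let $p\to\infty$ with $\log q=o(\log p)$.
\begin{enumerate}
\item[(i)] Suppose that $\kappa\to0$ and
\[
(n-3)q\kappa^2\ge(1+\eps)(2+\sqrt2)^2\log p .
\]
Then some estimator satisfies $\PP(\hat E=E)\to1$ uniformly over $U\in\mathcal W(\kappa)$, $V\in\mathcal V$, $\mu$ and $\sigma$. If $V$ is known, it may be arbitrary.
\item[(ii)] Suppose either that $n\le3$ and $0<\kappa\le1/4$, or that $n\ge4$, $\kappa\to0$ and
\[
(n-3)q\kappa^2\le(1-\eps)(2+\sqrt2)^2\log p .
\]
Then there is $V\in\mathcal V$ such that every estimator, even one that knows $V$, satisfies
$\inf_{U\in\mathcal W(\kappa),\,\mu,\,\sigma}\PP(\hat E=E)\to0$.
\end{enumerate}
\end{theorem}

The number $n-3$ has a geometric explanation. One subject pays for the means, leaving $(n-1)q$ whitened coordinates in each row. Whatever $V$ is, the unknown scales of a row move these coordinates only within a subspace of dimension $q$. An edge involves two rows, so one expects to lose at most $2q$ dimensions. The subspaces depend on the data, but Lemma~\ref{lem:info} makes the count rigorous. It uses the log-concavity of the law of the hidden scales, together with the independence between the subspace of one row and the regression residual of the other.

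We add several comments on the two theorems.
\begin{enumerate}
\item For fixed $d$ and $M>1$, the rate $\sqrt{\log p/(nq)}$ is optimal even if $\mu$, $\sigma$ and $V$ are known. A graph with one edge of correlation $\kappa\le1/2$ has Kullback--Leibler divergence at most $nq\kappa^2$ from the empty graph. Fano's inequality then requires $nq\kappa^2\ge c\log p$, as in Wang et al.\ (2010). In particular, case (a) is optimal up to constants for all edge strengths $p^{-1/201}\le\kappa\le c$, with no condition on $q$ or $V$.

\item Theorem~\ref{thm:rate} covers fixed $n$ and diverging $q$, the regime left open by Shin et al.\ (2025). It does so in a larger model and without incoherence. Cases (a) and (b) also remove the bounded eigenvalues of $V$.

\item For a small fixed $\kappa$, case (b) shows that four subjects and $O(\log p)$ columns suffice on $\mathcal W(\kappa)\times\mathcal V$. By Theorem~\ref{thm:sharp}(ii), three subjects fail for every $q=p^{o(1)}$. This failure is caused by column dependence, since two subjects suffice in case (c). That case is elementary, and it remains valid under arbitrary strictly increasing transformations of the individual entries.

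\item The threshold $N\kappa^2=(2+\sqrt2)^2\log p$ is the usual one for locating order $p$ signals among order $p^2$ Gaussian means observed with variance $1/N$ (Butucea et al., 2018). Theorem~\ref{thm:sharp} thus says that $N=(n-3)q$. The factor $n-3$ is familiar from the approximate variance of the $z$-transform (Fisher, 1921). Here it is exact for each fixed $n$.
\end{enumerate}

\section{Discussion}

The gain from having many columns does not require separable variances or weakly dependent columns. It does require an estimator that accounts for standardization, because pooling the standardized columns is biased and cannot exploit strongly dependent columns.

Several questions remain open. We do not know whether the condition $|U_{ab}|\le1/4$ is needed for $n=4,5,6$, or whether $(n-3)q$ is also the right constant for strong correlations. Case (a) of Theorem~\ref{thm:rate} is an existence result, and its constants $61$ and $1/100$ are not optimized. For arbitrary unknown $V$, we have only shown that the least sufficient number of subjects lies between $4$ and $61$. The optimal rate for an unknown, ill-conditioned $V$ with $q$ comparable to $p$ is also open. Finally, we have not studied the numerical performance of the estimators.

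\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280.

Ekvall, K. O. and Gray, B. (2018). Likelihood-based inference with separable correlation matrices. arXiv:1805.00318.

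El Gamal, A. and van der Meulen, E. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. \emph{IEEE Trans. Inform. Theory} 27.

Fisher, R. A. (1921). On the ``probable error'' of a coefficient of correlation deduced from a small sample. \emph{Metron} 1.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Hafner, C., Linton, O. and Tang, H. (2020). Estimation of a multiplicative correlation structure in the large dimensional case. \emph{J. Econometrics} 217.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Kalbfleisch, J. and Sprott, D. (1970). Application of likelihood methods to models involving large numbers of parameters. \emph{J. Roy. Statist. Soc. B} 32.

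Kim, H. and Park, S. (2026). Matrix graphical model via joint estimation of partial correlations. arXiv:2609.19718.

Leng, C. and Tang, C. Y. (2012). Sparse matrix graphical models. \emph{J. Amer. Statist. Assoc.} 107.

Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{Proc. FOCS}.

Matou\v sek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.

Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

Ning, Y. and Liu, H. (2013). High-dimensional semiparametric bigraphical models. \emph{Biometrika} 100.

Shin, M., Lim, J. and Park, S. (2025). Graph estimation based on neighborhood selection for matrix-variate data. arXiv:2507.04711.

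Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{Proc. ISIT}.

Yin, J. and Li, H. (2012). Model selection and estimation in the matrix normal graphical model. \emph{J. Multivariate Anal.} 107.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. \emph{Ann. Statist.} 42.
\par}

\appendix

\section{Proof of Theorem \ref{thm:rate}}

The lemmas used below are proved in Appendix~\ref{app:lemmas}. By enlarging $C$, we may assume that $p$ is large.

\subsection{Proof of assertions (i) and (ii)}

Suppose that $\|\hat U-U\|_{\max}\le\delta$. We follow Cai et al.\ (2011). The $a$-th column $\omega_a$ of $U^{-1}$ satisfies $\|\omega_a\|_1\le\sqrt{d+1}\,\|\omega_a\|_2\le K$. It is therefore feasible in \eqref{eq:clime}, and so $\|\hat\theta^a\|_1\le K$. It follows that $\|U\hat\theta^a-e_a\|_\infty\le2K\delta$. Multiplying by $U^{-1}$ gives $\|\hat\theta^a-\omega_a\|_\infty\le2K^2\delta$, which implies (i) and (ii). It remains to bound $\|\hat U-U\|_{\max}$.

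\subsection{Cases (b) and (c)}

Case (c) follows from Lemma~\ref{lem:rank} and a union bound.

In case (b), each $\hat U_{ab}$ is computed from an $m$-pair with $m\ge\max(3,n/3)$ and correlation in $[-1/4,1/4]$. By Lemma~\ref{lem:mle}(iii) and a union bound, with probability $1-C/p$,
\[
\|\hat U-U\|_{\max}\le C\Big(\eta+\sqrt{\frac{\log p}{nq}}\Big),\qquad \eta=\|V^{1/2}\hat V^{-1}V^{1/2}-I\|_2 .
\]
If $V$ is known, then $\eta=0$. Otherwise $q\le p$, and Lemma~\ref{lem:rank} for the transposed data shows that, with probability $1-C/p$,
\begin{equation}\label{eq:pilot}
\|V^{-1/2}(\hat V-V)V^{-1/2}\|_2\le\frac{Cq}{\lambda_{\min}(V)}\sqrt{\frac{\log p}{np}} .
\end{equation}
Here $\hat V$ is taken before any replacement by $I$. The right side is at most $C\sqrt{\log p/(nq)}$ by assumption. If it is at most $1/2$, then $\hat V$ is positive definite and $\eta$ is at most twice the right side. If it exceeds $1/2$, the claimed bound is trivial because $\|\hat U-U\|_{\max}\le2$.

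\subsection{Case (a)}\label{app:self}

We write $q$ for $q'$, and $V$ for the correlation matrix of the retained columns. By construction, $m\ge3$ and $cN\le mq\le p^{1/100}$.

\subsubsection*{Definition of the rounded estimator}

Compute $Q_\rho$ with a candidate correlation matrix $V'$ in place of $V$. Every vector $v$ satisfies $v^\top V'^{-1}v\ge v_j^2$. Applying this to the rows of $A\diag(r)$ and $B\diag(s)$ gives $w^\top Q_0w\ge w_k^2$ for every $k$. Also $\frac34Q_0\preceq Q_\rho\preceq\frac54Q_0$ for $|\rho|\le1/4$. Hence
\[
(D,\Sigma)=(\det Q_\rho/\det Q_0,\ Q_\rho^{-1})
\]
lies in the compact set $\mathcal D=\{4^{-q}\le D\le4^q,\ \Sigma\succeq0,\ \|\Sigma\|_{\max}\le2\}$, however ill-conditioned $V'$ is. Up to a factor free of $\rho$, the likelihood $e^{\ell_{V'}(\rho)}$ equals
\[
F_\rho(D,\Sigma)=(1-\rho^2)^{mq/2}D^{-1/2}\,\E\,\psi(\Sigma^{1/2}G),\qquad G\sim N(0,I_{2q}).
\]
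We have $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_2\le\|\Sigma-\Sigma'\|_2^{1/2}$ and $\|\nabla\psi(w)\|\le2mq\|w\|^{2q(m-1)-1}$. Gaussian moment bounds then show that $F_\rho$ is H\"older continuous of order $1/2$ on $\mathcal D$. In the maximum norm, its constant is at most $(Cmq)^{Cmq}\le p^{Cmq}$.

Partition the ambient space of $\mathcal D$ into half-open cubes of side $p^{-C_1mq}$, where $C_1$ is a large absolute constant. Let $\tilde F_\rho$ be the supremum of $F_\rho$ over the part of $\mathcal D$ in the cube containing $(D,\Sigma)$. Define $\tilde\rho_{V'}$ as the smallest maximizer of $\tilde F_\rho$ over $\rho\in\G$.

\subsubsection*{Feasibility of the true matrix}

Take $V'=V$ and an $m$-pair with correlation $t\in[-1/4,1/4]$. Let $w^0$ be the vector of the $2q$ column norms of $WV^{1/2}$ and $W'V^{1/2}$. Each coordinate has the $\chi_m$ law, and $w^{0\top}Q_0w^0=\|W\|_F^2+\|W'\|_F^2$. So, with probability $1-Cp^{-5}$,
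\[
\min_kw^0_k\ge p^{-2},\qquad w^{0\top}Q_\rho w^0\le Cmq\log p\quad\text{for all }\rho\in\G .
\]
Consider the ball of radius $p^{-2}/4$ around $w^0$ in the $Q_\rho$-norm. All coordinates exceed $p^{-2}/2$ on this ball, and its $N(0,Q_\rho^{-1})$-measure is at least $p^{-Cmq}$. Thus $F_\rho\ge p^{-Cmq}$. For large $C_1$ it follows that $F_\rho\le\tilde F_\rho\le2F_\rho$ on $\G$. Lemma~\ref{lem:mle}(iii) now gives $\PP(|\tilde\rho_V-t|>\delta_0)\le Cp^{-5}$ for large $C_0$. By \eqref{eq:split} and a union bound, the true $V$ satisfies \eqref{eq:calib} with probability $1-Cp^{-3}$.

\subsubsection*{Accuracy of every feasible matrix}

The standardized first-batch data of a row have the same law $P$ for every row. Let $\mathcal B(V')$ be the set of values of these data for which the inequality in \eqref{eq:calib}, computed with $V'$, fails for some $t\in\mathcal T$.

Fix $2T$ such values. Their membership in $\mathcal B(V')$ is determined by the cubes containing the points $(D,\Sigma)$, as $t$ ranges over $\mathcal T$ and $\rho$ over $\G$. The matrix $Q_\rho$ is linear in $V'^{-1}$. So each coordinate of $(D,\Sigma)$ is a ratio of polynomials of degree at most $2q$ in the entries of $V'^{-1}$, with a positive denominator. All memberships are therefore determined by the signs of at most $p^{Cmq}$ polynomials of degree at most $2q$, in at most $q^2$ variables.

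A family of $k$ real polynomials of degree at most $l$ in $v$ variables has at most $(50kl)^v$ sign patterns (Matou\v sek, 2002, Theorem 6.2.1). Hence the maximal number $\Pi$ of membership patterns satisfies
\[
\log\Pi\le Cmq^3\log p\le Cp^{0.03}\log p .
\]

Suppose for the moment that the $T$ training rows are independent. For $\epsilon T\ge8$, the probability that some $\mathcal B(V')$ has $P$-measure above $\epsilon$ but contains no training row is at most $2\Pi\,2^{-\epsilon T/2}$ (Blumer et al., 1989). For $\epsilon=p^{-0.41}$ we have $\epsilon T\ge p^{0.04}$, so this probability is at most $1/p$.

To remove the independence assumption, note that Pinsker's inequality gives
\[
d_{\rm TV}\big(N(0,\Sigma),N(0,I)\big)\le C\|\Sigma-I\|_F .
\]
Since $\|U\|_F^2\le Mp$, the random set $R$ satisfies $\E\|U_{RR}-I\|_F^2\le CT^2/p$. The expected total variation distance between the training data and $T$ independent rows is thus at most $C(mqT^2/p)^{1/2}\le Cp^{-0.045}$. We conclude that $P(\mathcal B(\hat V))\le p^{-0.41}$ with probability $1-Cp^{-0.045}$.

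\subsubsection*{Combining the batches}

Condition on such a $\hat V$, which is independent of the other nine batches. Fix $a<b$, and choose $t\in\mathcal T$ within $1/p$ of $U_{ab}/4$. By \eqref{eq:split}, the law of $\Sp_{1/4}(a,b)$ is within $C\sqrt{mq}/p$ of the law of $\Sp_t(a,a)$ in total variation. So each batch estimates $U_{ab}$ to within $4(\delta_0+1/p)$, except with probability $2p^{-0.41}$. The median fails only if five of the nine independent batches fail, which has probability at most $Cp^{-2.05}$. A union bound over the pairs completes the proof. \qed

\section{Proof of Theorem \ref{thm:sharp}}

Throughout this appendix, $m=n-1$.

\subsection{Proof of assertion (i)}

The hypothesis forces $m\ge3$. For $U\in\mathcal W(\kappa)$, the off-diagonal part of $U^{-1}$ has spectral norm $O(\kappa)$, and the diagonal entries are at least one. A Neumann series and $U_{aa}=1$ give $U_{ab}=-\omega_{ab}+O(\kappa^2)$ for $a\ne b$. They also give Assumption~\ref{as:eig} with $M=2$ for large $p$.

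Choose $\eps_1\in(0,1/4)$ with $(1-2\eps_1)^2(1+\eps)>1+\eps/2$, and put
\[
\G_0=\{\rho\in\G:|\rho|\le\eps_1\kappa\},\qquad
\G_1=\{\rho\in\G:(1-\eps_1)\kappa\le|\rho|\le3\kappa\}.
\]
Let $\hat V$ be as in the likelihood estimator. Using the pair $(\st(Y_a),\st(Y_b))$, include $\{a,b\}$ in $\hat E$ if
\[
\max_{\G_1}\ell_{\hat V}-\max_{\G_0}\ell_{\hat V}>\log p .
\]

By \eqref{eq:pilot}, we have $mq\eta=o(1)$ with probability tending to one. On this event, Lemma~\ref{lem:mle}(i) shows that replacing $\hat V$ by $V$ changes likelihood differences by $o(1)$.

Let $\rho=U_{ab}$. The grid spacing is $o(\kappa)$. So the two grid points enclosing $\rho$ lie in $\G_0$ for a non-edge and in $\G_1$ for an edge. Every point $\rho'$ of the other set satisfies $|\rho'-\rho|\ge(1-2\eps_1)\kappa$. For $\alpha\in\{2-\sqrt2,\ \sqrt2-1\}$ we have $\alpha(1-\alpha)(2+\sqrt2)^2/2=\sqrt2$. Hence \eqref{eq:local} gives, for large $p$,
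\[
\E\exp\{\alpha(\ell_V(\rho')-\ell_V(\rho))\}\le p^{-\sqrt2(1+\eps/2)} .
\]

By Lemma~\ref{lem:mle}(ii), a false inclusion requires $\ell_V(\rho')-\ell_V(\rho)\ge\log p-C$ for some $\rho'\in\G_1$. Markov's inequality with $\alpha=2-\sqrt2$ bounds the probability of this by $C|\G|\,p^{-2-\eps/\sqrt2}$.

A false exclusion requires $\ell_V(\rho')-\ell_V(\rho)\ge-\log p-C$ for some $\rho'\in\G_0$. With $\alpha=\sqrt2-1$, the probability is at most $C|\G|\,p^{-1-\eps/\sqrt2}$.

There are at most $p^2$ non-edges and $dp$ edges, and $|\G|=p^{o(1)}$. A union bound proves (i).

\subsection{Proof of assertion (ii)}

An estimator can ignore subjects, so we may assume that $n\ge3$, that is, $m\ge2$. It can also ignore columns, and doubling $q=1$ preserves the hypothesis for large $p$. So we may assume that $q\ge2$.

\subsubsection*{Reduction to standardized data}

Let $E$ be a uniformly random matching with $\lfloor p/4\rfloor$ edges. Put $U_{ab}=\kappa$ on its edges and $U_{ab}=0$ for all other $a\ne b$. Then $U\in\mathcal W(\kappa)$.

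Draw all $\log\sigma_{aj}$ uniformly from $[-T_1,T_1]$ and all $\mu_{aj}$ uniformly from $[-T_2,T_2]$, independently. The data consist of the matrices $\st(Y_a)$, the logarithms of the column norms of the $Y_a$, and the sample means. The last two are shifts of $\log\sigma$ and $\mu$. Let $T_2\to\infty$ and then $T_1\to\infty$. Their conditional law given the $Z^{(i)}$ approaches the prior law of $(\log\sigma,\mu)$ in total variation. It therefore suffices to bound the Bayes success probability given the matrices $\st(Y_a)$.

\subsubsection*{The column correlation}

Put $\zeta=p^{-1/10}$. Choose $V$ so that the columns of $W_aV^{1/2}$ can be written as
\[
z_a\qquad\text{and}\qquad (z_a+\zeta g_{aj})/\sqrt{1+\zeta^2},\quad j=2,\dots,q,
\]
where $z_a,g_{a2},\dots,g_{aq}$ are independent $N(0,I_m)$ vectors. Each of these has correlation $U$ across rows. The inverse of this linear mixing has norm at most $C\sqrt q/\zeta$. Thus $\lambda_{\min}(V)\ge c\zeta^2/q$, and $V\in\mathcal V$ for large $p$.

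We also reveal $z_a$, and write $O_a=(z_a,\st(Y_a))$. Let $P$ be the law of $O_a$. Let $P_\rho$ be the law of $(O_a,O_b)$ when $U_{ab}=\rho$, so that $P_0=P\otimes P$.

Put $u_a=z_a/\|z_a\|$ and $\gamma_a=\zeta/\|z_a\|$. Let $t_{aj}=\langle g_{aj},u_a\rangle$. When $1+\gamma_at_{aj}>0$, write
\[
g_{aj}=t_{aj}u_a+(1+\gamma_at_{aj})\,e_{aj},\qquad e_{aj}\perp u_a .
\]
The $j$-th column of $\st(Y_a)$ is then the direction of $u_a+\gamma_ae_{aj}$. So, on the set where every column has a positive inner product with $u_a$, observing $O_a$ is the same as observing $(z_a,e_a)$.

We compare $P_\rho$ with the \emph{linear model} $\tilde P_\rho$, in which $e_{aj}$ is instead the projection of $g_{aj}$ on $u_a^\perp$. Put $\beta=p^{1/50}$ and $e=(e_a,e_b)$. We claim that, for $\rho\in\{0,\kappa\}$ and large $p$,
\begin{equation}\label{eq:compare}
dP_\rho\ge\tfrac12\,d\tilde P_\rho\qquad\text{on }\{\|z_a\|,\|z_b\|\ge1,\ \|e\|\le\beta\}.
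\end{equation}
To see this, condition on $(z_a,z_b)$ and compare the two densities of $(t,e)$ on $\|t\|,\|e\|\le\beta$. The arguments of the Gaussian density differ by at most $\zeta\beta^2$, so its logarithms differ by $O(\zeta\beta^3)=o(1)$. The Jacobian $\prod(1+\gamma t)^{m-1}$ is $1+O(q\zeta\beta)=1+o(1)$. In the linear model, $t$ given $e$ is Gaussian of dimension less than $2q$. Its covariance is at most $2I$, and its mean has norm at most $\rho\beta/(1-\rho)\le\beta/3$. Hence $\|t\|\le\beta$ with conditional probability $1-o(1)$. Integrating over $t$ proves \eqref{eq:compare}. The same argument applies to a single row.

\subsubsection*{A law close to both hypotheses}

The event
\[
\mathcal A=\{1\le\|z_a\|,\|z_b\|\le2,\ |\langle u_a,u_b\rangle|\le1/q\}
\]
has $P_0$-probability at least $c/q$. On it, the densities of $(z_a,z_b)$ under $P_0$ and $P_\kappa$ are within a constant factor.

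Given $(z_a,z_b)\in\mathcal A$, the linear model splits into two independent parts. The components orthogonal to both $u_a$ and $u_b$ form $(m-2)(q-1)$ independent standard normal pairs with correlation $\rho$. The remaining components form $q-1$ such pairs with correlation $\pm\rho\langle u_a,u_b\rangle$, which is at most $\rho/q$ in absolute value.

Define a law $\nu_0$ as follows. Draw $(z_a,z_b)$ from $P_0$ conditioned on $\mathcal A$. Give the first group of pairs correlation $\rho_*=2\kappa/(2+\sqrt2)$, and give the second group correlation zero.

For $\rho\in\{0,\kappa\}$, consider the conditional log-likelihood ratio of $\nu_0$ to $\tilde P_\rho$ given $(z_a,z_b)$. Under $\nu_0$, its variance is $O((m-2)q\kappa^2+1)=O(\log p)$, and its mean is
\[
(1+o(1))(m-2)(q-1)(\rho_*-\rho)^2/2+O(1).
\]
For $m=2$ the first group is empty, so these formulas do not need $\kappa\to0$. By hypothesis, the mean is at most $(2-2\eps+o(1))\log p$ for $\rho=0$, and at most $(1-\eps+o(1))\log p$ for $\rho=\kappa$.

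Let $\nu$ be $\nu_0$ conditioned on the event that $\|e\|\le\beta$ and that neither log-likelihood ratio exceeds its mean by more than $(\log p)^{2/3}$. By Chebyshev's inequality, this event has probability $1-o(1)$. From \eqref{eq:compare} and $q=p^{o(1)}$, we obtain
\begin{equation}\label{eq:nu}
\frac{d\nu}{dP_0}\le p^{2-\eps},\qquad \frac{d\nu}{dP_\kappa}\le p^{1-\eps/2}.
\end{equation}
Under $\nu_0$ and given $(z_a,z_b)$, each of $e_a$ and $e_b$ is standard normal on its subspace. By the single-row version of \eqref{eq:compare}, both marginals of $\nu$ have density at most $Cq$ with respect to $P$.

\subsubsection*{Exchanging an edge and a non-edge}

Let $L=dP_\kappa/dP_0$. The posterior probability of a matching is proportional to the product of $L(O_a,O_b)$ over its edges. Let $L_*$ be a median of $L$ under $\nu$.

By \eqref{eq:nu}, $P_\kappa(L\le L_*)\ge\frac12p^{-1+\eps/2}$. The true edges are independent, so the number of them with $L\le L_*$ tends to infinity in probability.

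For the non-edges we use a second moment argument, as in El Gamal and van der Meulen (1981). Let $\phi$ be the density of $\nu(\,\cdot\mid L\ge L_*)$ with respect to $P_0$. Take disjoint sets $I_1,I_2$, each containing $k=\lfloor p/4\rfloor$ isolated nodes, and let
\[
\Xi=\sum_{a\in I_1,\,b\in I_2}\phi(O_a,O_b).
\]
Then $\E\Xi=k^2$. Each term has second moment at most $2p^{2-\eps}$. By the bound on the marginals, two terms sharing one index have product moment at most $Cq$. Hence
\[
\Var\Xi\le2k^2p^{2-\eps}+Ck^3q=o(k^4).
\]
So $\Xi>0$ with probability tending to one, and then some pair of isolated nodes has $L\ge L_*$.

Replacing any true edge with $L\le L_*$ by this pair does not decrease the posterior probability. Thus the number of matchings that are at least as probable as the true one tends to infinity in probability. The Bayes rule picks a posterior mode uniformly at random, and its success probability therefore tends to zero. This proves (ii). \qed

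\section{Supporting lemmas}\label{app:lemmas}

\subsection{Lemma \ref{lem:info}}

\begin{lemma}\label{lem:info}
Let $m\ge2$, and let $V$ be any positive definite correlation matrix. For $\alpha\in(0,1)$ and $\rho_0,\rho_1\in(-1,1)$, define $h$ and $\bar\rho$ by
\[
\artanh\rho_0=\artanh\bar\rho-\artanh(\alpha h),\qquad
\artanh\rho_1=\artanh\bar\rho+\artanh((1-\alpha)h).
\]
Put
\[
b=\frac{\alpha(1-\alpha)h^2}{(1-|\bar\rho|)(1-|2\alpha-1||h|)}.
\]
If $b<1/2$, then
\begin{equation}\label{eq:info}
\int f_{\rho_0}^{1-\alpha}f_{\rho_1}^{\alpha}\le e^{-\alpha(1-\alpha)h^2mq/2}\,(1-2b)^{-q/2}.
\end{equation}
In particular, if $m\ge3$ and $|\rho_0|,|\rho_1|\le1/4$, then
\begin{equation}\label{eq:global}
\int\sqrt{f_{\rho_0}f_{\rho_1}}\le\exp\{-mq(\rho_1-\rho_0)^2/300\}.
\end{equation}
If $m$ and $\alpha$ are fixed and $\rho_0,\rho_1\to0$, then, uniformly in $q$ and $V$,
\begin{equation}\label{eq:local}
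\int f_{\rho_0}^{1-\alpha}f_{\rho_1}^{\alpha}\le\exp\Big\{-\tfrac12\alpha(1-\alpha)(m-2-o(1))\,q\,(\rho_1-\rho_0)^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
A symmetric $2\times2$ matrix $\Gamma$ acts on pairs $\xi=(x,y)$ of $m\times q$ matrices, and we write $\Gamma[\xi]=\langle\xi,\Gamma\xi\rangle$. Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. If $\Gamma$ is any positive multiple of $I-\rho J$, polar coordinates give
\begin{equation}\label{eq:polar}
f_\rho(A,B)=c_V(\det\Gamma)^{mq/2}\int\psi(w)\,e^{-\Gamma[\xi(w)]/2}\,dw ,
\end{equation}
where $\xi(w)=(x(r),y(s))$ and $c_V$ depends only on $m$ and $V$. For fixed $(A,B)$, the map $w\mapsto\xi(w)$ is linear. Its range is $\mathcal L=\mathcal L_A\times\mathcal L_B$, where $\mathcal L_A$ and $\mathcal L_B$ have dimension $q$ and depend only on $A$ and on $B$, respectively.

\emph{Choice of scales.} Let $\bar\Gamma=(I-\bar\rho J)/(1-\bar\rho^2)$, and put
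\[
\Gamma_0=\bar\Gamma(I+\alpha hJ),\qquad\Gamma_1=\bar\Gamma(I-(1-\alpha)hJ).
\]
By the addition formula for $\tanh$, each $\Gamma_i$ is a positive multiple of $I-\rho_iJ$. Moreover,
\[
(1-\alpha)\Gamma_0+\alpha\Gamma_1=\bar\Gamma,\qquad
\Delta:=\Gamma_1-\Gamma_0=-hJ\bar\Gamma,\qquad
\alpha\Gamma_0+(1-\alpha)\Gamma_1\succeq\lambda I,
\]
where $\lambda=(1-|2\alpha-1||h|)/(1+|\bar\rho|)$. Finally,
\begin{equation}\label{eq:det}
\frac{(\det\Gamma_0)^{1-\alpha}(\det\Gamma_1)^\alpha}{\det\bar\Gamma}
=(1-\alpha^2h^2)^{1-\alpha}(1-(1-\alpha)^2h^2)^\alpha\le e^{-\alpha(1-\alpha)h^2}.
\end{equation}

\emph{Integration over the hidden scales.} For $\xi_0,\xi_1\in\mathcal L$, put $\xi=(1-\alpha)\xi_0+\alpha\xi_1$ and $v=\xi_0-\xi_1$. Let $\Pi$ be the orthogonal projection on $\mathcal L$. Expanding and minimizing over $v\in\mathcal L$ gives
\begin{align*}
(1-\alpha)\Gamma_0[\xi_0]+\alpha\Gamma_1[\xi_1]
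&=\bar\Gamma[\xi]+\alpha(1-\alpha)\big\{(\alpha\Gamma_0+(1-\alpha)\Gamma_1)[v]-2\langle v,\Delta\xi\rangle\big\}\\
&\ge\bar\Gamma[\xi]-\alpha(1-\alpha)\|\Pi\Delta\xi\|^2/\lambda .
\end{align*}
We now use the Pr\'ekopa--Leindler inequality (see Brascamp and Lieb, 1976). It states that, if nonnegative measurable functions satisfy $H((1-\alpha)w_0+\alpha w_1)\ge H_0(w_0)^{1-\alpha}H_1(w_1)^\alpha$ for all $w_0,w_1$, then $\int H\ge(\int H_0)^{1-\alpha}(\int H_1)^\alpha$. Since $\psi$ is log-concave, it applies to
\[
H_i=\psi\,e^{-\Gamma_i[\xi]/2},\qquad
H=\psi\,\exp\Big\{-\frac{\bar\Gamma[\xi]}2+\frac{\alpha(1-\alpha)}{2\lambda}\|\Pi\Delta\xi\|^2\Big\}.
\]
Insert the result into \eqref{eq:polar}, use \eqref{eq:det}, and integrate over $(A,B)$. Undoing the polar coordinates gives
\begin{equation}\label{eq:PL}
\int f_{\rho_0}^{1-\alpha}f_{\rho_1}^\alpha\le e^{-\alpha(1-\alpha)h^2mq/2}\;
\E\exp\Big\{\frac{\alpha(1-\alpha)}{2\lambda}\|\Pi\Delta(W,W')\|^2\Big\},
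\end{equation}
where $W$ and $W'$ are standard Gaussian matrices with correlation $\bar\rho$.

\emph{Size of the projection.} The choice of scales gives
\[
\Delta(W,W')=-\frac{h}{1-\bar\rho^2}\,\big(W'-\bar\rho W,\ W-\bar\rho W'\big).
\]
The first component is independent of $W$, and hence of $\mathcal L_A$. The second is independent of $W'$, and hence of $\mathcal L_B$. Therefore
\[
\|\Pi\Delta(W,W')\|^2=\frac{h^2}{1-\bar\rho^2}(S_1+S_2),
\]
where $S_1$ and $S_2$ each have exactly the $\chi^2_q$ law. The expectation in \eqref{eq:PL} equals $\E e^{b(S_1+S_2)/2}$. By the Cauchy--Schwarz inequality, it is at most $\E e^{bS_1}=(1-2b)^{-q/2}$. This proves \eqref{eq:info}.

\emph{Consequences.} As $\rho_0,\rho_1\to0$, we have $h=(1+o(1))(\rho_1-\rho_0)$ and $b=(1+o(1))\alpha(1-\alpha)h^2$. This gives \eqref{eq:local}.

For \eqref{eq:global}, take $\alpha=1/2$ and $\tau=h/2$. Then $|\bar\rho|,|\tau|\le1/4$, so $2b\le8\tau^2/3\le1/6$. Also
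\[
|\rho_1-\rho_0|=\frac{2|\tau|(1-\bar\rho^2)}{1-\bar\rho^2\tau^2}\le2|\tau| .
\]
Since $-\log(1-x)\le1.094x$ on $[0,1/6]$, the logarithm of the right side of \eqref{eq:info} is at most $-(m-2.92)q\tau^2/2$. For $m\ge3$, this is at most $-mq(\rho_1-\rho_0)^2/300$.
\end{proof}

\subsection{Lemma \ref{lem:mle}}

\begin{lemma}\label{lem:mle}
Consider an $m$-pair with $m\ge3$ and correlation $\rho\in[-1/4,1/4]$. Let $\hat V$ be a positive definite matrix, which may depend on the data, and put $\eta=\|V^{1/2}\hat V^{-1}V^{1/2}-I\|_2$.
\begin{enumerate}
\item[(i)] If $\eta\le1/2$, then $\ell_{\hat V}-\ell_V$ is $8mq\eta$-Lipschitz on $[-1/4,1/4]$.
\item[(ii)] At one of the two points of $\G$ enclosing $\rho$, the value of $\ell_{\hat V}$ is at least $\ell_{\hat V}(\rho)-1$.
\item[(iii)] For $x\ge1$, the following holds with probability at least $1-Ce^{-cx^2}$. Every $\hat\rho\in\G$ with $\ell_{\hat V}(\hat\rho)\ge\max_\G\ell_{\hat V}-2$ satisfies
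\[
|\hat\rho-\rho|\le2400\,\eta+x/\sqrt{mq}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In this part $\rho$ denotes the argument of the likelihood. Let $Q$ be the matrix $Q_\rho$ computed with $(1-t)V^{-1}+t\hat V^{-1}$ in place of $V^{-1}$, where $t\in[0,1]$. As a quadratic form, $Q$ is the restriction to a fixed subspace of the Kronecker product of this matrix, $I-\rho J$ and $I_m$. Hence
\[
\pm\partial_\rho Q\preceq\tfrac43Q,\qquad\pm\partial_tQ\preceq2\eta Q,\qquad\pm\partial_\rho\partial_tQ\preceq\tfrac83\eta Q .
\]
Let $w$ have density proportional to $\psi(w)e^{-w^\top Qw/2}$. Homogeneity gives $\E\,w^\top Qw=2mq$. Since $\psi$ is log-concave, the variance inequality of Brascamp and Lieb (1976) gives $\Var g(w)\le\E\,\nabla g^\top Q^{-1}\nabla g$. Thus $\Var(w^\top Fw)\le8k^2mq$ whenever $\pm F\preceq kQ$. The mixed derivative of the log-likelihood in $\rho$ and $t$ is
\[
\tfrac14\Cov(w^\top\partial_\rho Q\,w,\ w^\top\partial_tQ\,w)-\tfrac12\E\,w^\top\partial_\rho\partial_tQ\,w .
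\]
Its absolute value is at most $(\frac{16}3+\frac83)mq\eta$. Integrating over $t$ proves (i).

(ii) The second term of \eqref{eq:lik} is convex in its argument, so $\ell_{\hat V}''\ge-2mq$ on $[-1/4,1/4]$. The grid spacing is at most $(mq)^{-1/2}$, and (ii) follows.

(iii) Suppose that $\hat\rho$ violates the conclusion. Then $|\hat\rho-\rho|>2400\eta$, which forces $\eta\le1/2$. By (i) and (ii),
\[
\ell_V(\hat\rho)-\ell_V(\rho)\ge-3-8mq\eta|\hat\rho-\rho|\ge-3-mq(\hat\rho-\rho)^2/300 .
\]
For a fixed $\rho'\in\G$, Markov's inequality and \eqref{eq:global} give
\[
\PP\big(\ell_V(\rho')-\ell_V(\rho)\ge-3-mq(\rho'-\rho)^2/300\big)\le e^{3/2}e^{-mq(\rho'-\rho)^2/600}.
\]
The grid spacing is at least $(mq)^{-1/2}/4$. So the sum of these bounds over $|\rho'-\rho|>x/\sqrt{mq}$ is at most $Ce^{-cx^2}$.
\end{proof}

\subsection{Lemma \ref{lem:rank}}

\begin{lemma}\label{lem:rank}
For $n\ge2$ and $x>0$, the rank estimator satisfies
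\[
\PP\big(|\hat U_{ab}-U_{ab}|>\pi x/2\big)\le2\exp\Big\{-\frac{\lfloor n/2\rfloor\,q\,x^2}{2\lambda_{\max}(V)}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $v=\lambda_{\max}(V)$, and fix two subjects. Let $G_j\in\R^2$ be the difference between their values of $(Z_{aj},Z_{bj})$, and let $s_j$ be the product of the signs of its coordinates. Then $\E s_j=\tau:=(2/\pi)\arcsin U_{ab}$.

The covariance of $(G_1,\dots,G_q)$ is at most $v$ times its block diagonal part. Under this condition, Theorem 1 of Chen et al.\ (2015) gives $\E\prod_jF_j(G_j)\le\prod_j(\E F_j(G_j)^v)^{1/v}$ for nonnegative measurable functions $F_j$. Combined with Hoeffding's lemma, this yields
\[
\E\exp\Big\{t\sum_j(s_j-\tau)\Big\}\le e^{qvt^2/2},\qquad t\in\R .
\]
As in Hoeffding (1963), $\hat\tau_{ab}$ is an average, over permutations of the subjects, of means of $\lfloor n/2\rfloor$ independent copies of $q^{-1}\sum_js_j$. Jensen's inequality and the Chernoff bound give the stated tail bound for $|\hat\tau_{ab}-\tau|>x$. The lemma follows because $\tau\mapsto\sin(\pi\tau/2)$ is $(\pi/2)$-Lipschitz.
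\end{proof}

\end{document}
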